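# Kernel Meets Oracle: A Short Proof of Honest Confidence Bands for Sparse Additive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the kernel-sieve confidence band of Lu, Kolar and Liu is honest. In high dimensions, their weak dependency assumption forces the de-biasing program to have a closed-form solution. The de-biased estimator is then an oracle kernel smoother up to a small error, and its noise has the same conditional law as the bootstrap process. The theorem as originally printed is false, so we prove a corrected statement and show by counterexamples that the corrections are needed. In high dimensions, our statement covers every pair of bandwidth and spline exponents in the printed range for which the claim is true.

## 1 Introduction

An additive regression explains a response $Y$ by one smooth function of each coordinate of $\boldsymbol X\in[0,1]^d$:

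$$Y=\mu+\sum_{j=1}^d f_j(X_j)+\varepsilon,\qquad \mathbb E[f_j(X_j)]=0. \tag{1.1}$$

If only $s$ components are nonzero, they can be estimated from $n\ll d$ observations. A confidence band for $f_1$ is harder to obtain, because the penalty that makes estimation possible also creates bias.

Lu, Kolar and Liu (2015), henceforth LKL, fit $f_1$ with a kernel of bandwidth $h\asymp n^{-\delta}$ and every other component with $m\asymp n^p$ B-splines. They de-bias the fit and calibrate a band by a Gaussian multiplier bootstrap. Their main result, Theorem 3.4, asserts that the band covers $f_1$ on $[0,1]$ with probability at least $1-\alpha-Cn^{-c}$ whenever $\delta>1/5$ and $0<p<(10\delta-2)/3$.

That assertion needs four corrections:

- The bootstrap supremum must be taken in absolute value.
- The upper limit for $p$ is $(1-\delta)/2$. This is larger than the printed limit when $\delta<7/23$ and smaller when $\delta>7/23$.
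- For $\delta<1/3$, the band must in general stay away from the endpoints.
- The dimension must be large. We assume $d\ge\sqrt{n/h}$, which is weaker than $d\ge n$.

Proposition 3.3 gives a counterexample for each item. With these corrections, and the tacit conditions of LKL listed in Section 3, we prove their bound for their estimator.

The proof has three ingredients: (1) weak dependency makes $X_1$ almost independent of each other covariate, so that plain kernel weights solve the de-biasing program; (2) the group lasso is analyzed around the oracle kernel smoother, which removes the smoothing bias from that analysis; and (3) a kernel is a mixture of indicators of intervals, so that Bernstein's inequality supplies all the uniform bounds. We never invert the Gram matrix. We use no covering numbers, no Talagrand-type inequality, no general bootstrap theorem and no lemma of LKL.

### 1.1 Related Literature

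The argument draws on two lines of work.

The first is de-biasing in linear models (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). These papers, and LKL after them, exploit the fact that the leading term is exactly Gaussian given the design. Javanmard and Montanari also bound the value of their de-biasing program from below. Our main observation is that this bound is attained under the assumptions of LKL. Our lasso calculation is the standard one of Bickel et al. (2009).

The second is inference for additive models. Gregory et al. (2021) compare a different de-biased estimator with an oracle smoother, and we borrow that viewpoint. Guo and Zhang (2019) construct weights that are uncorrelated with the nuisance functions, a property that the kernel weights nearly have in our setting. Bach et al. (2020) build bands from sieves alone. These papers allow stronger dependence, but they study other procedures. LKL calibrate their band through Chernozhukov et al. (2014). We need only an anti-concentration lemma, whose short proof is due to Ylvisaker (1965) and Chernozhukov et al. (2015) and is reproduced below.

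Numbered references to LKL are to the arXiv text. We make no claim about the wording of the journal version.

### 1.2 Organization of the Paper

Section 2 recalls the procedure. Section 3 states the theorem and the counterexamples, Section 4 extends the theorem to a larger model, and Section 5 discusses its scope. The main proof is in Section 6, with auxiliary arguments in the appendices.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The class $\mathcal H(2,L)$ consists of the functions on $[0,1]$ with $L$-Lipschitz derivative. With $K_h=h^{-1}K(\cdot/h)$, put

$$N=nh,\qquad \tau=\sqrt{\frac{\log d}{N}},\qquad \kappa_i(z)=\frac1nK_h(X_{i1}-z).$$

For a variable $V$ with sample values $V_1,\dots,V_n$, let

$$\bar V=\frac1n\sum_iV_i,\qquad \langle V\rangle_z=\sum_i\kappa_i(z)V_i,\qquad \widehat p_1(z)=\langle1\rangle_z .$$

We often drop $z$. Positive constants $c,C$ may change between lines, and every $O(\cdot)$ is uniform in $z$.

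## 2 Penalized Kernel-Sieve Hybrid Regression

This section restates the procedure of LKL. Let $\phi=(\phi_1,\dots,\phi_m)^T$ be the normalized B-splines of a fixed order $\ell\ge2$ on equally spaced knots. They are nonnegative and sum to one, so $\|\phi\|\le1$. For $j\ge2$ let

$$\Psi_{ij}=\phi(X_{ij})-\overline{\phi(X_j)},\qquad \Psi^*_{ij}=\phi(X_{ij})-\mathbb E\phi(X_j).$$

Put $\Psi_i=(1,\Psi_{i2}^T,\dots,\Psi_{id}^T)^T$, and define $\Psi_i^*$ likewise. Inside averages and expectations we omit the sample index $i$. A coefficient vector $\beta$ has a scalar block $\beta_1$ and blocks $\beta_j\in\mathbb R^m$ for $j\geq2$. The estimator at $z$ is

$$\widehat\beta_z\in\arg\min_\beta\ \big\langle(Y-\bar Y-\Psi^T\beta)^2\big\rangle_z+\lambda\mathcal R(\beta),\qquad \mathcal R(\beta)=\sqrt m|\beta_1|+\sum_{j\ge2}\|\beta_j\|. \tag{2.1}$$

### 2.1 Confidence Band

With $\widehat\Sigma_z=\langle\Psi\Psi^T\rangle_z$, the de-biasing direction solves

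$$\widehat\theta_z\in\arg\min_\theta\ \theta^T\widehat\Sigma_z\theta\quad\text{subject to}\quad\max_{j}\big\|(\widehat\Sigma_z\theta-\mathbf e_1)_j\big\|\le\gamma. \tag{2.2}$$

Set $w_i(z)=\kappa_i(z)\Psi_i^T\widehat\theta_z$ and

$$\widehat f_1^u(z)=\widehat\beta_{1;z}+\sum_iw_i(z)\big(Y_i-\bar Y-\Psi_i^T\widehat\beta_z\big),\qquad \widehat\sigma^2=\frac1n\sum_i\big(Y_i-\Psi_i^T\widehat\beta_{X_{i1}}\big)^2 .$$

For an interval $\mathcal Z\subseteq[0,1]$ and an independent $\xi\sim N(0,I_n)$, let $q$ be the conditional $(1-\alpha)$-quantile of

$$\sup_{z\in\mathcal Z}\frac{|w(z)^T\xi|}{\|w(z)\|}. \tag{2.3}$$

The band is

$$\mathcal C_{n,\alpha}(z)=\widehat f_1^u(z)\pm\widehat\sigma\,q\,\|w(z)\|,\qquad z\in\mathcal Z. \tag{2.4}$$

Apart from the absolute value in (2.3), this is (2.18) of LKL, where $\widehat\sigma_n(z)=\sqrt n\|w(z)\|$ and $\widehat c_n(\alpha)=\sqrt h\,\widehat\sigma q$. An undefined band counts as a failure to cover.

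## 3 Theoretical Properties

Section 3.1 lists the assumptions and draws the consequence on which the proof rests. Section 3.2 treats the band.

### 3.1 Weak Dependency

Let $p_j$, $p_{1j}$ and $p_{1jk}$ denote the marginal densities of $\boldsymbol X$.

**(A1)** (Density function) We have $p_1\in\mathcal H(2,L)$, and $0<b\le p_{1jk}\le B$ for distinct $j,k\ge2$.

**(A2)** (Kernel function) $K$ is a continuous symmetric density of bounded variation, supported in $[-1,1]$.

**(A3)** (Design matrix) For every $z$, the matrix $\Sigma_z=\mathbb E\langle\Psi^*\Psi^{*T}\rangle_z$ satisfies

$$\beta^T\Sigma_z\beta\ge\frac{\rho_{\min}}m\Big(m\beta_1^2+\sum_{j\ge2}\|\beta_j\|^2\Big)$$

whenever $\mathbf 1^T\beta_j=0$ for all $j\ge2$ and, for some $J\subseteq\{2,\dots,d\}$ with $|J|\le s$,

$$\sum_{j\ge2,\,j\notin J}\|\beta_j\|\le3\Big(\sqrt m|\beta_1|+\sum_{j\in J}\|\beta_j\|\Big).$$

**(A4)** (Noise term) $\varepsilon\sim N(0,\sigma^2)$ is independent of $\boldsymbol X$.

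**(A5)** (Sparsity) Every $f_j$ lies in $\mathcal H(2,L)$, and at most $s\ge1$ of them are nonzero.

**(A6)** (Weak dependency)

$$\max_{k\ge2}\sum_{j\notin\{1,k\}}\iiint\Big|\frac{p_{1jk}}{p_1p_jp_k}-1\Big|\le\frac{\rho_{\min}}{2B}.$$

These are the assumptions of LKL in the form their proofs use. In particular, their proofs use the bounded variation of $K$, the independence in (A4) and the population centering in $\Sigma_z$. We omit from (A6) the undefined term $j=k$. We also weaken (A3) by the restriction $\mathbf 1^T\beta_j=0$. Without it the assumption could never hold, since $\mathbf 1^T\Psi^*_{ij}=0$.

Each of the $d-2$ summands in (A6) controls the dependence between $X_1$ and $X_k$. That dependence must therefore be very small.

**Proposition 3.1.** Under (A1), (A2) and (A6), we have $\max_{k\ge2}\|p_{1k}-p_1p_k\|_{L^1}\le C/d$. Suppose also that $d\ge\sqrt{n/h}$. If a bounded vector $V=V(X_1,X_k)$ satisfies $\int V(x_1,x_k)p_k(x_k)dx_k=0$ for every $x_1$, then

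$$\sup_z\|\mathbb E\langle V\rangle_z\|\le C\|V\|_\infty/\sqrt N .$$

The proof is in Appendix A.1.

### 3.2 Theoretical Results for Confidence Band

We take the tuning parameters from (3.6) and (3.9) of LKL, with sufficiently large constants $C_\lambda$ and $C_\gamma$:

$$\lambda=C_\lambda\Big(\sqrt{\frac{\log(dm/h)}{nh}}+\frac{\sqrt s}{m^{5/2}}+\frac{m^{3/2}\log(d/h)}n+\frac{h^2}{\sqrt m}\Big),\qquad \gamma=C_\gamma\log d\sqrt{\frac m{nh}}. \tag{3.1}$$

**Theorem 3.2.** Assume (A1)–(A6) and $d\ge\sqrt{n/h}$. Let $h\asymp n^{-\delta}$ and $m\asymp n^p$ with

$$\delta>1/5,\qquad 0<p<(1-\delta)/2 .$$

Let $\mathcal Z=[h,1-h]$. If $\delta\ge1/3$, or if $f_1'(0)=f_1'(1)=0$, we may also take $\mathcal Z=[0,1]$. There are $c_0,c,C>0$ such that, whenever $s\log d\le n^{c_0}$,

$$\mathbb P\big(f_1(z)\in\mathcal C_{n,\alpha}(z)\text{ for all }z\in\mathcal Z\big)\ge1-\alpha-Cn^{-c}\qquad\text{for all }\alpha\in(0,1).$$

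The constants depend on the model only through $b,B,L,\rho_{\min},\sigma$ and a bound on $\|f_1'\|_\infty$. Hence the band is asymptotically honest over the models that share these quantities.

LKL state no growth condition on $s$ and $\log d$ and no upper bound on $\lambda$, but their remainder (E.19) is small only under such conditions. Their constants also involve $\|f_1'\|_\infty$. Their proof tacitly takes $d\gtrsim n$: Lemma 3.3 there holds with probability $1-c/d$ and is applied in Appendix E.5 with probability $1-c/n$.

The next result accounts for the four corrections.

**Proposition 3.3.** Fix $\delta>1/5$, $p>0$ and $\alpha\in(0,1/2)$, and use (3.1). In (a)–(c), let $d=n$, let $\boldsymbol X$ be uniform, and let $Y=X_1-1/2+\varepsilon$. This model satisfies (A1)–(A6).

(a) If $p\ge(1-\delta)/2$, the coverage tends to zero, even on $[h,1-h]$.

(b) If $\delta<1/3$ and $\mathcal Z=[0,1]$, the coverage tends to zero.

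(c) In the range of Theorem 3.2, removing the absolute value from (2.3) makes the coverage at most $(1-\alpha)^2+o(1)$.

(d) If $d=\lceil n^a\rceil$ with $\delta<a<(1+\delta)/2-2p$, then the coverage tends to zero along a sequence of models that satisfy (A1)–(A6) with fixed constants and $s=1$.

For example, $(\delta,p)=(2/5,2/5)$ falls under (a) and $(\delta,p)=(1/4,1/10)$ falls under (b). Both lie in the printed range. Letting $p\downarrow0$ in (d) shows that the exponent of $n$ in the condition $d\ge\sqrt{n/h}$ cannot be lowered for all $p$ at once. The proof is in Appendix C.

## 4 Generalization to Larger Nonparametric Family

LKL also assert their theorem for the ATLAS model, in which the active components may change with $x_1$. Their definition implies the following condition.

**(A5′)** We have $Y=\mu+f_1(X_1)+F(\boldsymbol X)+\varepsilon$, where $f_1\in\mathcal H(2,L)$ is centered and $F(\boldsymbol x)=\sum_{j\ge2}f_j(x_j,x_1)$ is $L$-Lipschitz in $x_1$. For every $z$, the functions $f_j(\cdot,z)$ lie in $\mathcal H(2,L)$ and satisfy $\mathbb Ef_j(X_j,z)=0$, and at most $s$ of them are nonzero.

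**Theorem 4.1.** Theorem 3.2 holds with (A5′) in place of (A5).

Only the spline remainder has to be bounded again. This is done in Appendix B.2.

## 5 Discussion

Under (A6), the de-biasing step in high dimensions simply smooths the residuals with the original kernel. This explains why the proof is short, and it also shows how restrictive (A6) is. A fixed nonzero correlation between $X_1$ and even one other covariate violates it as $d\to\infty$. Our proof does not cover such designs, nor the case $d<\sqrt{n/h}$.

## 6 Proof of the Covering Property of the Confidence Band

We use two lemmas, proved in Appendix A. The first controls all sample averages.

**Lemma 6.1.** Suppose $\log n\le C\log d$ and $\tau\le1$. Let $V=V(\boldsymbol X,\varepsilon)$ take values in a Euclidean space, with $\mathbb E[\|V\|^k\mid X_1]\le k!A^k$ for all integers $k\ge1$. With probability at least $1-d^{-3}$, for all $z$ and all intervals $I$ of length at most $2h$,

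$$\|\bar V-\mathbb EV\|\le CA\sqrt h\,\tau,\qquad \big\|\overline{\mathbb 1_I(X_1)V}-\mathbb E[\mathbb 1_I(X_1)V]\big\|\le CAh\tau,$$

$$\|\langle V\rangle_z-\mathbb E\langle V\rangle_z\|\le CA\tau,\qquad \|\langle(X_1-z)V\rangle_z-\mathbb E\langle(X_1-z)V\rangle_z\|\le CAh\tau .$$

The second shows that a small change in the critical value costs little coverage.

**Lemma 6.2.** Let $U\subset\mathbb R^n$ be a nonempty set of unit vectors, let $\xi\sim N(0,I_n)$, and let $M=\sup_{u\in U}|u^T\xi|$. Then $\mathbb P(t-\epsilon<M\le t)\le\epsilon(t+1)$ for all $t,\epsilon\ge0$.

*Proof of Theorem 3.2.* We may assume that $n$ is large. Put

$$\omega=\big(sm\lambda+\sqrt h+\sqrt{nh^5}\big)\log d .$$

Each of $m/\sqrt N$, $m^{-3/2}$, $m^{5/2}/n$, $\sqrt m\,h^2$ and $nh^5$ is of the order of a negative power of $n$. Hence, if $c_0$ is small enough, $\omega\log d\le Cn^{-c}$. Moreover $\gamma+sm\tau\le C\omega$.

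**Step 0: the good event.** Let $S=\{j\ge2:f_j\ne0\}$. By spline approximation (Appendix D), each $j\in S$ has a coefficient vector $\beta_j^\circ$ such that the centered function

$$g_j=f_j-(\phi-\mathbb E\phi(X_j))^T\beta_j^\circ$$

is bounded by $Cm^{-2}$. Adding a multiple of $\mathbf 1$ to $\beta_j^\circ$ does not change $g_j$, so we take $\mathbf 1^T\beta^\circ_j=0$. Let $\beta_j^\circ=0$ for the other $j\ge2$. With $g=\sum_{j\in S}g_j(X_j)$, $T=f_1(X_1)+\varepsilon$ and $r_i=g(\boldsymbol X_i)-\bar g$, we have

$$Y_i-\bar Y=T_i-\bar T+\sum_{j\ge2}\Psi_{ij}^T\beta_j^\circ+r_i. \tag{6.1}$$

Apply Lemma 6.1 to $g$ with $A=Csm^{-2}$, and with $A=C$ to the $O(d^2)$ variables

$$1,\quad\varepsilon,\quad\varepsilon^2,\quad T,\quad\Psi_j^*,\quad T\Psi_j^*,\quad\Psi_j^*\Psi_k^{*T}.$$

All the conclusions hold on an event $\mathcal E$ of probability at least $1-C/d$. We work on $\mathcal E$ in Steps 0–3.

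Proposition 3.1 bounds the means of $\langle\Psi_j^*\rangle$, $\langle T\Psi_j^*\rangle$ and $\langle g_j\rangle$. We also have $b/2\le\mathbb E\widehat p_1\le B$, and $\Psi_{ij}-\Psi_{ij}^*=-\overline{\Psi_j^*}$ has norm $O(\sqrt h\tau)$. Thus, for all $z\in[0,1]$,

$$\begin{gathered}c\le\widehat p_1\le C,\qquad \#\{i:|X_{i1}-z|\le h\}\le CN,\\ |\langle\varepsilon\rangle|+\max_{j\ge2}\big(\|\langle\Psi_j\rangle\|+\|\langle T\Psi_j\rangle\|\big)+\max_{j,k}\|(\widehat\Sigma_z-\Sigma_z)_{jk}\|\le C\tau .\end{gathered} \tag{6.2}$$

These constants do not depend on $C_\lambda$ or $C_\gamma$. In the same way, $|r_i|\le\varrho:=Csm^{-2}$ and $|\langle r\rangle|\le Csm^{-2}\tau$. Since $\lambda^2\ge sm^{-5}$, it follows that

$$\max_{i:|X_{i1}-z|\le h}|r_i|\le\varrho,\qquad \varrho+\frac{\varrho^2}\lambda\le\frac{C\omega}{\log d},\qquad |\langle r\rangle_z|\le\frac{C\omega}{\sqrt N}. \tag{6.3}$$

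**Step 1: the de-biasing program has a closed form.** The first block of the constraint in (2.2) gives $\langle\Psi^T\theta\rangle\ge1-\gamma>0$. By the Cauchy–Schwarz inequality,

$$\theta^T\widehat\Sigma_z\theta=\langle(\Psi^T\theta)^2\rangle\ge(1-\gamma)^2/\widehat p_1 .$$

Equality holds exactly when $\Psi_i^T\theta=(1-\gamma)/\widehat p_1$ for all $i$ with $\kappa_i>0$. The vector $\theta=(1-\gamma)\mathbf e_1/\widehat p_1$ gives equality. It is feasible because $\|\langle\Psi_j\rangle\|/\widehat p_1\le C\tau\le\gamma$ for $j\ge2$. So every solution of (2.2) has

$$w_i(z)=(1-\gamma)\,\kappa_i(z)/\widehat p_1(z). \tag{6.4}$$

**Step 2: the lasso is close to the oracle.** Define the oracle smoother $\widetilde f(z)=\langle T\rangle/\widehat p_1-\bar T$. Set $\beta_1^\circ=\widetilde f(z)$ and $\Delta=\widehat\beta_z-\beta^\circ$. Then (6.1) becomes

$$Y_i-\bar Y=\Psi_i^T\beta^\circ+\eta_i+r_i,\qquad \eta_i=T_i-\langle T\rangle/\widehat p_1 .$$

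Here $\langle\eta\rangle=0$, and (6.2) gives $\|\langle\eta\Psi_j\rangle\|\le C\tau\le\lambda/8$ for $j\ge2$. Also $\mathbf 1^T\Delta_j=0$ for $j\ge2$, because a component of $\widehat\beta_j$ along $\mathbf 1$ would increase the penalty without changing the loss.

Write $Q=\langle(\Psi^T\Delta)^2\rangle$, $R_1=\sqrt m|\Delta_1|+\sum_{j\in S}\|\Delta_j\|$ and $R_2=\mathcal R(\Delta)-R_1$. Comparing the objective (2.1) at $\widehat\beta_z$ and at $\beta^\circ$ gives

$$\begin{aligned}Q&\le2\langle(\eta+r)\Psi^T\Delta\rangle+\lambda(R_1-R_2)\\&\le\tfrac\lambda4(R_1+R_2)+\tfrac12Q+2\widehat p_1\varrho^2+\lambda(R_1-R_2).\end{aligned}$$

That is, $2Q+3\lambda R_2\le5\lambda R_1+8\widehat p_1\varrho^2$.

If $\lambda R_1\le2\widehat p_1\varrho^2$, this gives $\mathcal R(\Delta)\le C\varrho^2/\lambda$. Otherwise $2Q+3\lambda R_2\le9\lambda R_1$. Then $R_2\le3R_1$, so (A3) applies to $\Delta$. By (6.2) and $sm\tau\to0$,

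$$\tfrac92\lambda R_1\ge Q\ge\frac{\rho_{\min}R_1^2}{(s+1)m}-C\tau(4R_1)^2\ge\frac{cR_1^2}{sm}.$$

In both cases,

$$\mathcal R(\Delta)\le C\big(sm\lambda+\varrho^2/\lambda\big)\le C\omega/\log d. \tag{6.5}$$

**Step 3: the center and the scale of the band.** Substituting (6.4) into the definition of $\widehat f_1^u$ gives the identity

$$\widehat f_1^u(z)-\widetilde f(z)=\gamma\Delta_1+\frac{1-\gamma}{\widehat p_1}\Big(\langle r\rangle-\sum_{j\ge2}\langle\Psi_j\rangle^T\Delta_j\Big).$$

The terms containing $\Delta$ are at most $C(\gamma/\sqrt m+\tau)\mathcal R(\Delta)\le C\omega/\sqrt N$ in absolute value. Next, Taylor's formula and Lemma 6.1 give

$$\widetilde f(z)-f_1(z)=\frac{\langle\varepsilon\rangle}{\widehat p_1}+D(z)+O(h^2+\sqrt h\tau),\qquad D(z)=\frac{f_1'(z)\,\mathbb E\langle X_1-z\rangle}{\widehat p_1}. \tag{6.6}$$

Therefore, on all of $[0,1]$,

$$\widehat f_1^u(z)-f_1(z)=\frac{\langle\varepsilon\rangle}{\widehat p_1}+D(z)+\frac{(1-\gamma)\langle r\rangle}{\widehat p_1}+O\Big(\frac\omega{\sqrt N}\Big). \tag{6.7}$$

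To treat $\widehat\sigma$, take $z=X_{i1}$. Then $\eta_i=\varepsilon_i+O(h+\tau)$ and $|\Psi_i^T\Delta|\le2\mathcal R(\Delta)$. The $i$th residual is thus

$$\bar Y+\eta_i+r_i-\Psi_i^T\Delta=\bar Y+\varepsilon_i+O(\omega).$$

Since $\overline{\varepsilon^2}-\bar\varepsilon^2=\sigma^2+O(\omega)$, the triangle inequality gives

$$\widehat\sigma=\big(\sigma^2+(\bar Y+\bar\varepsilon)^2\big)^{1/2}+O(\omega),\qquad\text{so}\qquad(1-\gamma)\widehat\sigma\ge\sigma-C\omega. \tag{6.8}$$

**Step 4: coverage.** The density $p_1$ is Lipschitz and $K$ is symmetric, so $D(z)=O(h^2)$ on $[h,1-h]$. On all of $[0,1]$ we have $|D(z)|\le Ch|f_1'(z)|$. On the two boundary strips, this is again $O(h^2)$ if $f_1'(0)=f_1'(1)=0$.

Put $\omega'=\omega$ if $\mathcal Z=[h,1-h]$ or both derivatives vanish. Otherwise put $\omega'=\omega+\sqrt{nh^3}$ and assume $\delta>1/3$. The single value $\delta=1/3$ is handled in Appendix B.1. In each case,

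$$\sup_{z\in\mathcal Z}|D(z)|\le C\omega'/\sqrt N,\qquad \omega'\log d\le Cn^{-c}.$$

Define

$$M=\sup_{z\in\mathcal Z}\frac{|\kappa(z)^T\varepsilon|}{\sigma\|\kappa(z)\|}.$$

By (6.4) and (A4), the bootstrap quantile $q$ coincides on $\mathcal E$ with the $(1-\alpha)$-quantile of $M$ given the covariates. From now on $q$ denotes the latter, which is a function of the covariates alone.

By (6.2) and the Cauchy–Schwarz inequality, $\|\kappa\|\ge c/\sqrt N$. Hence $M\le C\sqrt{\log d}$ on $\mathcal E$. The half-width of the band is $(1-\gamma)\widehat\sigma q\|\kappa\|/\widehat p_1$. If $\mathcal E$ occurs and the band misses $f_1$, then (6.3), (6.7) and (6.8) give

$$M+C\omega'>(1-C\omega')q .$$

This forces both $q\le C\sqrt{\log d}$ and $M>q-C\omega'\sqrt{\log d}$. Given the covariates, $M>q$ has probability at most $\alpha$, and Lemma 6.2 bounds the probability of the remaining interval. We conclude that

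$$\mathbb P(\text{the band misses }f_1)\le\alpha+C\omega'\log d+C/d\le\alpha+Cn^{-c}.\qquad\square$$

## A Auxiliary Lemmas

### A.1 Proof of Proposition 3.1

For each $j\notin\{1,k\}$, integrating out $x_j$ gives

$$\|p_{1k}-p_1p_k\|_{L^1}\le\|p_{1jk}-p_1p_jp_k\|_{L^1}\le B^3\iiint\Big|\frac{p_{1jk}}{p_1p_jp_k}-1\Big| .$$

Averaging over the $d-2$ values of $j$ proves the first claim. For the second,

$$\mathbb E\langle V\rangle_z=\iint K_h(x_1-z)\,V\,(p_{1k}-p_1p_k).$$

This has norm at most $C\|V\|_\infty/(dh)$, and $dh\ge\sqrt N$. $\square$

### A.2 Proof of Lemma 6.1

Cut $[0,1]$ into $n$ equal cells. Apply Bernstein's inequality (Appendix D) with $t=C\log d$ to the following variables:

- $V$ itself, with $\nu=1$;
- $\mathbb 1_J(X_1)V$ for each union $J$ of consecutive cells of length at most $2h$, with $\nu=2Bh$;
- $\mathbb 1_J(X_1)\|V\|$ for each single cell $J$, with $\nu=B/n$.

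There are $O(n^2)$ applications, so all of them succeed with probability at least $1-d^{-3}$. The first gives the bound on $\bar V$. The second bounds each centered sum by $CA\sqrt{N\log d}=CAnh\tau$. The third shows that the sum of $\|V_i\|$ over a cell is at most $CA\log d\le CAnh\tau$, as is its mean. Any $I\cap[0,1]$ consists of consecutive cells and parts of at most two more. This proves the bound for intervals.

Finally, let $G$ be continuous, of bounded variation and zero outside $[z-h,z+h]$. Then

$$G(x)=\int_{z-h}^{z+h}\mathbb 1_{[y,z+h]}(x)\,dG(y).$$

So $\overline{G(X_1)V}$ is within $CAh\tau\|G\|_{\rm TV}$ of its mean. The functions $K_h(x-z)$ and $(x-z)K_h(x-z)$ have total variation $O(1/h)$ and $O(1)$ respectively, which gives the last two bounds. $\square$

### A.3 Proof of Lemma 6.2

Replace $U$ by $U\cup(-U)$. By monotone approximation we may take $U$ finite. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Ties have probability zero, so $M$ has density $\varphi(x)H(x)$, where

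$$H(x)=\sum_{u\in U}\mathbb P\Big(\big(v-(u^Tv)u\big)^T\xi\le(1-u^Tv)x\ \text{ for all }v\in U\Big).$$

Since $u^Tv\le1$, the function $H$ is nondecreasing. Hence $1\ge\mathbb P(M>x)\ge H(x)\bar\Phi(x)$. By Mills' inequality, the density at $x\ge0$ is at most $\varphi(x)/\bar\Phi(x)\le x+1$. $\square$

## B Remaining Cases of the Covering Property

### B.1 The Endpoints When $\delta=1/3$

Enlarging $\mathcal Z$ only increases $q$, so misses in $[h,1-h]$ are already accounted for. Let $M'$ be defined like $M$, with the supremum over $[0,h]$. There $D(z)=O(h)=O(N^{-1/2})$, so on $\mathcal E$ a miss in $[0,h]$ implies $M'>q/2-C$.

Condition on covariates satisfying the first line of (6.2). We may assume $1-\alpha\ge1/n$. At least $c/h$ of the vectors $\kappa(z)$ have disjoint supports, so

$$1/n\le(1-2\bar\Phi(q))^{c/h}.$$

Thus $\bar\Phi(q)\le Ch\log n$, and $q\ge c\sqrt{\log n}$.

At most $CN$ observations have $X_{i1}\le2h$. Order them by $X_{i1}$. Summation by parts gives

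$$M'\le CN^{-1/2}\max_l|\varepsilon_{(1)}+\dots+\varepsilon_{(l)}| .$$

By Lévy's inequality, $M'>t$ has conditional probability at most $4e^{-ct^2}$. So a miss in $[0,h]$ has probability at most $Cn^{-c}$. The strip $[1-h,1]$ is treated in the same way. $\square$

### B.2 Proof of Theorem 4.1

Steps 1–4 and Appendix B.1 use the nuisance components only through (6.1) and (6.3), and they allow $S$, $\beta^\circ$ and $r$ to depend on $z$. It suffices to recover these two displays.

A centered function is bounded by its oscillation, and oscillations of functions of separate variables add. Hence

$$\sum_j\|f_j(\cdot,x)-f_j(\cdot,y)\|_\infty\le2L|x-y|.$$

Let $t$ and $y_2,\dots,y_d$ lie in an interval $I$. Cutting $I$ at all these points and summing over the pieces gives $\sum_j\|f_j(\cdot,y_j)-f_j(\cdot,t)\|_\infty\le2L|I|$.

For $z\in[t,t+h)$ with $t\in h\mathbb Z\cap[0,1]$, choose $S$ and $\beta_j^\circ$ as in Step 0 for the functions $f_j(\cdot,t)$. For all $j\ge2$ let

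$$g_j(x_1,x_j)=f_j(x_j,x_1)-(\phi(x_j)-\mathbb E\phi(X_j))^T\beta_j^\circ ,$$

and put $g=\sum_jg_j$ and $r_i=g(\boldsymbol X_i)-\bar g$. Then (6.1) holds. Each $g_j(x_1,\cdot)$ is centered under $p_j$, and for every interval $I\ni t$,

$$\sum_j\sup_{x_1\in I}\|g_j(x_1,\cdot)\|_\infty\le C(|I|+sm^{-2}).$$

Apply Lemma 6.1 and Proposition 3.1 to $\mathbb 1_I(X_1)g$ and its summands for two choices of $I$. This adds $O(1/h)=O(d^2)$ variables to the definition of $\mathcal E$.

- The choice $I=[0,1]$ gives $|\bar g|\le C(1/d+\sqrt h\tau)\le C\sqrt h\tau$.
- The choice $I=[t-h,t+2h]\cap[0,1]$ gives $|\langle g\rangle_z|\le C(h+sm^{-2})\tau$.

Since $h^2/\lambda\le h^2/\tau\le\sqrt{nh^5}$, we obtain (6.3) with $\varrho=C(h+sm^{-2}+\sqrt h\tau)$. $\square$

## C Proof of Proposition 3.3

For the uniform design, (A1) and (A6) are immediate. If $\mathbf 1^T\beta_j=0$, spline stability (Appendix D) gives

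$$\operatorname{Var}(\phi(X_j)^T\beta_j)\ge\frac cm\min_y\|\beta_j-y\mathbf 1\|^2=\frac cm\|\beta_j\|^2 .$$

Independence and $\mathbb E\widehat p_1\ge1/2$ then give (A3).

We also need an upper bound on the width. Whenever (6.2) holds with probability tending to one, so does $M\le C\sqrt{\log d}$. By Markov's inequality, so does $q\le C\sqrt{\log d}$. Moreover $\|\kappa\|^2\le\widehat p_1\max_i\kappa_i\le C/N$. Under (6.4), the half-width is therefore at most $C\widehat\sigma\tau$. The statements below hold with probability tending to one.

**(a)** If $p\ge1-\delta$, then $\gamma\to\infty$. So $\theta=0$ solves (2.2), $w=0$, and the band is undefined.

Otherwise $\gamma\to0$, and (6.2), (6.4) and (6.6) still hold. Let $y_z$ be $\widetilde f(z)$ soft-thresholded at $\lambda\sqrt m/(2\widehat p_1)$. It minimizes (2.1) when all other blocks are zero. At this point the gradient of the loss in block $j\ge2$ has norm

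$$2\|\langle(T-\bar T-y_z)\Psi_j\rangle\|\le C\tau<\lambda.$$

So $(y_z,0,\dots,0)$ is the unique minimizer. It follows that $\widehat\sigma\le C$ and

$$\widehat f_1^u(z)=\widetilde f(z)-\gamma\big(\widetilde f(z)-y_z\big).$$

At $z=1/4$ we have $\widetilde f(z)=-1/4+O(\tau)$. Since $\sqrt m\tau\to0$, we also have $|\widetilde f(z)-y_z|\ge c\sqrt m\tau$. The error is thus at least $(c\gamma\sqrt m-C)\tau$. It exceeds the half-width because $\gamma\sqrt m\ge c\log d\to\infty$.

**(b)** By (a), we may assume $p<(1-\delta)/2$. Here $r=0$ and $\bar Y=\bar T$, so (6.8) gives $\widehat\sigma=\sigma+O(\omega)$. Since $D(0)\ge ch$, (6.7) shows that the error at $z=0$ is at least $ch-C\tau$. Finally, $\tau=o(h)$ when $\delta<1/3$.

**(c)** Let $M^\pm=\sup_{z\in\mathcal Z}\pm\kappa(z)^T\varepsilon/(\sigma\|\kappa(z)\|)$, and let $q^+\in[0,q]$ be their common conditional $(1-\alpha)$-quantile. By (6.7) and $\widehat\sigma=\sigma+O(\omega)$, coverage implies $M\le q^++C\omega'\sqrt{\log d}$. By Lemma 6.2, this event has conditional probability at most $\mathbb P(M<q^+\mid\boldsymbol X_1,\dots,\boldsymbol X_n)+o(1)$.

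Since $\kappa_i\ge0$, the event $\{M^+<q^+\}$ is decreasing in $\varepsilon$ and $\{M^-<q^+\}$ is increasing. Harris' inequality bounds the probability of their intersection by $(1-\alpha)^2$.

**(d)** Let $\chi$ be continuous and supported in $[-4,4]$, with $|\chi|\le1$, $\int\chi=0$ and $\chi=1$ on $[-1,1]$. Take the $\ell$th derivative of a smooth bump supported in $(0,1)$, normalized to have supremum norm one. Let $\zeta$ consist of a rescaled copy of it on each knot interval. Then $\zeta$ is orthogonal to the splines, $\int\zeta^2\ge c$ and $\|\zeta''\|_\infty\le Cm^2$.

For a small constant $c_1>0$, let $\boldsymbol X$ have density

$$1+\frac{c_1}{dh}\,\chi\Big(\frac{x_1-1/2}h\Big)\zeta(x_2).$$

Let $Y=f_2(X_2)+\varepsilon$ with $f_2=c_1m^{-2}\zeta$. The univariate marginals are uniform, and for large $n$ the density lies in $[1/2,3/2]$. So (A1) and (A3) follow from the uniform case. The sum in (A6) is at most $8c_1$, and (A5) holds with $s=1$.

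In this model $\mathbb E[\Psi_j^*\mid X_1]=0$ for all $j\ge2$, so (6.2) holds without Proposition 3.1. Take $\beta_2^\circ=0$ and $g=f_2(X_2)$. The first two bounds in (6.3) hold, and $\omega\to0$ because $p<(1-\delta)/4$. These suffice for Steps 1–3, and in particular $\widehat\sigma\le C$. However,

$$\langle r\rangle_{1/2}=\frac{c_1^2}{dhm^2}\int\zeta^2+O(\tau).$$

This is of larger order than $\tau$ because $a+2p<(1+\delta)/2$. By (6.7), the band misses $f_1(1/2)=0$. $\square$

## D Standard Results

The proof in Section 6 uses only the first two of the following results.

**Bernstein's inequality** (Pinelis and Sakhanenko, 1986). Let $W_1,\dots,W_n$ be i.i.d. in a Euclidean space, with $\mathbb E\|W_1\|^k\le k!\,\nu A^k$ for all integers $k\ge2$. For every $t>0$, with probability at least $1-2e^{-t}$,

$$\Big\|\sum_i(W_i-\mathbb EW_i)\Big\|\le CA\big(\sqrt{n\nu t}+t\big),$$

where $C$ is absolute.

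**Spline approximation** (de Boor, 2001, Chapter XII). Every $f\in\mathcal H(2,L)$ satisfies $\min_\beta\|f-\phi^T\beta\|_\infty\le C_\ell Lm^{-2}$.

**Spline stability** (de Boor, 2001, Chapter XI). For every $\beta\in\mathbb R^m$, we have $\int_0^1(\phi^T\beta)^2\ge c_\ell\|\beta\|^2/m$.

**Lévy's inequality.** Partial sums $S_l$ of independent symmetric variables satisfy $\mathbb P(\max_{l\le k}|S_l|>t)\le2\mathbb P(|S_k|>t)$.

**Harris' inequality** (Harris, 1960). Under a product measure on $\mathbb R^n$, an increasing event $E$ and a decreasing event $E'$ satisfy $\mathbb P(E\cap E')\le\mathbb P(E)\mathbb P(E')$.
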